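# The Pieces Interlock: Recovering Causal States Through an Unknown Insertion, Deletion, and Substitution Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal states of a symbol sequence are its minimal predictive model, but they are usually wanted for a source that can only be observed through noise. We show that the source can be recovered when the noise is both strong and unknown. The data may have passed through any nonsingular memoryless channel that inserts, deletes, and substitutes symbols, with arbitrary symbol-dependent rates. Under a combinatorial condition on the source's transition graph, and for almost all transition probabilities, we prove that the true source has strictly fewer free parameters than the source in any other explanation of the output. The output therefore determines the causal states, their transition probabilities, and the channel, up to renaming. The condition holds for Markov chains of every order at least three and for almost all large automata, over any alphabet. The proof associates a projective hypersurface with each process. Noise changes only its coordinates, and its singular points reveal the original ones. We also give a strongly consistent estimator based on a single corrupted sequence.

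*Keywords:* computational mechanics, causal states, hidden Markov model, identifiability, deletion channel

## 1. Introduction

Symbol sequences are seldom recorded faithfully. Symbols are misread, some are lost, and spurious ones appear. When the purpose of collecting data is to discover the structure of an unfamiliar source, there is typically no clean sample against which these errors can be calibrated. Source and noise must then be inferred together.

The *causal states* of a process are the classes of histories that predict the same future (Shalizi and Crutchfield, 2001). They can be learned from clean data by the CSSR algorithm (Shalizi and Shalizi, 2004). Henter and Kleijn (2013) showed that random substitutions can turn two causal states into infinitely many. They proposed the robust causal states algorithm (RCS), which recovers the underlying structure from data with insertions, deletions, and substitutions.

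The guarantee for RCS requires the disturbance to be small compared with the separation between states, and to create no new short words. It recovers the grouping of histories into states, while the estimated probabilities remain those of the corrupted data. This leaves a basic question: does a heavily corrupted sequence determine its source at all?

In this paper, we first show that it usually does. We allow unknown insertion probabilities, an unknown deletion probability for each symbol, and an unknown confusion matrix. We require only that the channel be nonsingular, which permits error rates arbitrarily close to one. For a generic source whose transition graph is synchronizing and *interlocked*, the explanation with the fewest parameters is unique and correct (Theorem 1). Interlocking can be tested in polynomial time, and almost all large automata have both properties.

Second, we show that this explanation can be found from one observed sequence (Theorem 2). The estimated transition graph is eventually exact, and the source and channel probabilities converge to their true values.

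Section 2 defines sources and channels. Section 3 describes obstacles to recovery and states the criterion. Section 4 proves the two theorems, and Section 5 works through an example. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Background

### 2.1. Causal-state machines

Let $\mathcal A=\{1,\dots,k\}$ with $k\ge2$. A *topology* consists of a set $S$ of $n$ states and a partial function $\delta:S\times\mathcal A\to S$ whose directed graph is strongly connected. A pair $(s,a)$ at which $\delta$ is defined is an *$a$-transition*. The topology is *synchronizing* if some word can be read from at least one state, and leads to the same state wherever it can be read. This is the setting of CSSR.

A *machine* is a topology with transition probabilities $\theta(s,a)>0$, summing to one at each state, such that distinct states generate distinct distributions of futures. Let $T_a$ be the $n\times n$ matrix with entries $\theta(s,a)$ at the positions $(s,\delta(s,a))$ and zeros elsewhere. Put $T=\sum_aT_a$, and let $\pi$ be its stationary row vector. The machine generates the word probabilities

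$$P(w)=\pi T_w\mathbf 1,\qquad T_w=T_{w_1}\cdots T_{w_{|w|}}.$$

The states of a machine are the causal states of its process. Conversely, a stationary ergodic process with finitely many causal states is generated by exactly one machine, up to renaming states (Travers and Crutchfield, 2011).

The number $p$ of *free parameters* is the number of transitions minus $n$. We call a machine *generic* if the field $\mathbb Q(\theta)$ has transcendence degree $p$, so that its free parameters are algebraically independent. For each topology, this excludes a set of probabilities of Lebesgue measure zero.

### 2.2. Channels

A *channel* reads symbols from $\mathcal A$ and writes symbols from a finite alphabet $\mathcal B$, by repeating the following step:

1. With probability $\iota_b$, it inserts $b\in\mathcal B$ without reading. We assume $\iota=\sum_b\iota_b<1$.
2. Otherwise it reads the next input symbol $a$. It deletes this symbol with probability $d_a$, or writes $b$ with probability $\kappa_{ab}$, where $d_a+\sum_b\kappa_{ab}=1$.

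If $a$ is the next unread symbol, a step writes $b$ with probability $K_{ab}=\iota_b+(1-\iota)\kappa_{ab}$. The channel is *nonsingular* if $K$ has rank $k$. For example, uniform insertions, deletions, and random replacements give a nonsingular channel whenever all three rates are below one.

We encode the channel by a matrix with rows indexed by $\{0\}\cup\mathcal A$ and columns by $\{0\}\cup\mathcal B$:

$$C=\begin{bmatrix}1&(\iota_b)_b\\ (-(1-\iota)d_a)_a&((1-\iota)\kappa_{ab})_{a,b}\end{bmatrix}.\tag{1}$$

Write $e_0,e_1,\dots$ for the coordinate vectors and $g=(1,-1,\dots,-1)^{\mathsf T}$, in either dimension. Then

$$Cg=(1-\iota)g.\tag{2}$$

Replacing column $0$ by $Cg$ and adding row $0$ to the other rows shows that $\operatorname{rank}C=1+\operatorname{rank}K$. Thus a nonsingular channel has $C$ of full row rank.

Now feed a machine into a nonsingular channel. Put $\Delta=(1-\iota)\sum_ad_aT_a$. No row of $K$ vanishes, so the row sums of $\Delta$ are below one. Summing over the deletions that precede each written symbol shows that the output is a hidden Markov model (HMM) with matrices

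$$B_b=(I-\Delta)^{-1}\Big(\iota_bI+(1-\iota)\sum_a\kappa_{ab}T_a\Big).\tag{3}$$

Since $I-\sum_bB_b=(1-\iota)(I-\Delta)^{-1}(I-T)$, this HMM has a unique stationary vector $\tilde\pi$, proportional to $\pi(I-\Delta)$. The frequency of a word $w$ in the output converges almost surely to

$$Q(w)=\tilde\pi B_w\mathbf 1.$$

We call $Q$ the *output law*. An *explanation* of $Q$ is a machine over $\mathcal A$ together with a nonsingular channel that produce this law.

## 3. When recovery is possible

### 3.1. Two obstacles

The names of the input symbols cannot be recovered, since a channel may permute them. Small machines can also be ambiguous in more serious ways.

First, deleting each symbol of a first-order Markov chain with probability $d$ gives another first-order chain. Its transition matrix changes from $T$ to $(1-d)T(I-dT)^{-1}$. Neither the deletion rate nor the source probabilities are then determined. This applies to the flip process of Henter and Kleijn (2013).

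Second, substitutions alone can conceal the topology. Consider the machine

$$T_1=\begin{bmatrix}4/5&0\\0&1/2\end{bmatrix},\qquad T_2=\begin{bmatrix}0&1/5\\1/2&0\end{bmatrix},$$

which changes state whenever it emits a $2$. Put $T_1'=\frac34(T_1+2T_2)$ and $T_2'=\frac14(T_1-2T_2)$. These matrices also sum to $T$. The vectors $v_1=(2/3,1/3)$ and $v_2=(2,-1)$ satisfy $v_aT'_b=r_{ab}v_b$, where

$$(r_{ab})=\frac1{40}\begin{bmatrix}39&1\\27&13\end{bmatrix}.$$

Hence $T_1',T_2'$ represent a first-order Markov chain, which has a different topology. However,

$$\tfrac12T_1+T_2=\tfrac23T'_1,\qquad \tfrac12T_1=\tfrac13T'_1+T'_2.$$

The coefficients on the two sides define nonsingular substitution channels that give the two sources the same output. This example is a one-dimensional instance of the duality of Kramers and Wannier (1941).

### 3.2. A recoverability criterion

A *packing* in a topology is a possibly empty collection of simple directed cycles with no states in common. We identify it with its set of transitions. A packing is *tight for $a$* if it has the largest possible number of $a$-transitions and, subject to this, the fewest transitions in total.

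We call a topology *interlocked* if, for all distinct symbols $a$ and $b$, some packing that is tight for $a$ contains at least $k+1$ transitions labeled $b$. Informally, making the greatest use of one symbol involves several uses of every other.

**Theorem 1.** *Let $\mathcal M$ be a generic machine with a synchronizing, interlocked topology. Let $Q$ be its output law through any nonsingular channel $C$. Suppose that $(\mathcal M',C')$ explains $Q$ and that $\mathcal M'$ has no more free parameters than $\mathcal M$. Then $\mathcal M'=\mathcal M$ and $C'=C$, up to renaming states and input symbols.*

The competitor $\mathcal M'$ is not assumed to be generic, synchronizing, or interlocked. The excluded set of source probabilities does not depend on the channel. If every symbol is allowed from every state of $\mathcal M$, the theorem covers all competitors with at most $n$ states. The proof occupies Sections 4.1–4.4.

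### 3.3. Checking the criterion

A packing corresponds to a perfect matching of states to states, in which each state either follows a transition or remains idle. Give idleness weight zero and each transition weight $-(n+1)$. Add $(n+1)^2$ for the label $a$ and $1$ for the label $b$. A maximum-weight matching is then tight for $a$ and has as many $b$-transitions as a tight packing can have. Interlocking is therefore decidable in polynomial time.

**Proposition 1.** *Fix $k\ge2$.*

1. *The topology of a full Markov chain of order $m\ge3$, with state set $\mathcal A^m$, is synchronizing and interlocked.*
2. *Choose all values $\delta(s,a)$ independently and uniformly among $n$ states. With probability tending to one as $n\to\infty$, there is a unique closed strongly connected component, and it is synchronizing and interlocked.*

*Proof.* For part 1, every word of length $m$ synchronizes. Let $U\subseteq\mathcal A^m$ be the set of states covered by a packing. The packing permutes $U$ by shifting words. Hence the number of words in $U$ with a given symbol $c$ in position $i$ does not depend on $i$, and equals the number of $c$-transitions.

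There are thus at most $k^{m-1}$ transitions labeled $a$, with equality exactly when $U$ includes every word containing $a$. Those words form a union of cycles under rotation, so a tight packing covers exactly them. Its number of $b$-transitions is

$$k^{m-1}-(k-1)^{m-1}\ge 2k-1\ge k+1.$$

In part 2, assertions about the random automaton hold with probability tending to one. A uniformly random automaton on at least two symbols is synchronizing (Berlinkov, 2016; Nicaud, 2019). It then has a unique closed component $S_0$, which is also synchronizing. The expected number of closed sets of size $j$ is at most $\binom nj(j/n)^{2j}\le(\mathrm ej/n)^j$. Summing over $1\le j\le n/6$ shows that $|S_0|>n/6$.

Fix $a\ne b$. From a given state, $j$ successive $a$-transitions visit distinct states with probability at most $\exp(-j^2/2n)$. Consequently every simple $a$-path has at most $n^{0.55}$ transitions. The expected number of states on $a$-cycles is $O(\sqrt n)$, so at most $n^{0.55}$ states lie on such cycles.

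We next find a cycle with many more $a$-transitions. Put $j=\lceil n^{0.6}\rceil$. From a given state, walk for $3j$ steps, following $a$ unless it leads to a visited state, in which case follow $b$. The probability that both choices ever lead to visited states is $O(j^3/n^2)=o(1)$. The expected number of $b$-steps is $O(j^2/n)$, so there are fewer than $j/2$ of them.

At least $j/2$ of the last $j$ steps therefore leave a $b$-transition unexamined. Except with probability $(1-j/n)^{j/2}=o(1)$, one of these leads to one of the first $j$ states. It closes a simple cycle with at least $j/2$ transitions labeled $a$. By Markov's inequality, this construction fails from fewer than $n/6$ starting states. Thus it succeeds within $S_0$.

Choose a packing of $S_0$ that is tight for $a$, and let $L$ be its number of transitions not labeled $a$. Its $a$-transitions form $a$-cycles and at most $L$ simple paths. Hence $j/2\le(L+1)n^{0.55}$, and $L\to\infty$.

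Finally, permute the labels other than $a$ uniformly and independently at each state. This preserves the distribution of the automaton, the component $S_0$, and the tightness of the chosen packing. Its number of $b$-transitions is now binomial with parameters $L$ and $1/(k-1)$, and so exceeds $k$. A union bound over $a,b$ completes the proof. □

## 4. Recovering causal structure

### 4.1. Noise as a change of coordinates

We use the observable-operator representation of a process (Jaeger, 2000). For a stationary HMM with word probabilities $P$, let $V_P$ be the finite-dimensional space spanned by the functions $w\mapsto P(uw)$, as $u$ ranges over words. Define operators acting on the right by

$$(fA_a)(w)=f(aw).$$

The *mass* $|f|$ is the value of $f$ at the empty word, so $f(w)=|fA_w|$. Put

$$A(x)=x_0I+\sum_ax_aA_a,\qquad F_P(x)=\det A(x).$$

The homogeneous polynomial, or *form*, $F_P$ depends only on the process.

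For a machine, $V_P$ is a quotient of the invariant subspace of $\mathbb R^S$ generated by $\pi$. This has three consequences:

- The operators and the mass have coordinates in $\mathbb Q(\theta)$, in a suitable basis.
- $P$ is the only vector of mass one fixed by $\sum_aA_a$, since $1$ is a simple eigenvalue of $T$.
- $F_P$ divides the form $\Phi(x)=\det\big(x_0I+\sum_ax_aT_a\big)$.

**Lemma 1.** *Let a machine with law $P$ have output law $Q$ through a nonsingular channel $C$. There is a mass-preserving identification of $V_Q$ with $V_P$ under which the operators $B_b$ of $V_Q$ satisfy*

$$y_0I+\sum_by_bB_b=A(Ce_0)^{-1}A(Cy).\tag{4}$$

*In particular, $F_Q(y)$ is a nonzero constant times $F_P(Cy)$.*

*Proof.* Define $B_b$ on $V_P$ by replacing each $T_a$ in (3) by $A_a$. Then (4) follows from (1), and $Q(w)=|\tilde PB_w|$ for a multiple $\tilde P$ of $PA(Ce_0)$.

Since $C$ is onto, the span of $I$ and the $B_b$ contains $A(Ce_0)^{-1}$ and every $A(Ce_0)^{-1}A_a$. The inverse of an operator is a polynomial in that operator. Hence the $B_b$ and the $A_a$ generate the same algebra with identity.

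It follows that the vectors $\tilde PB_w$ span $V_P$, and that the map $f\mapsto(w\mapsto|fB_w|)$ is injective. This map sends $\tilde P$ to $Q$ and turns $B_b$ into the shift by $b$. It is the required identification. □

All three kinds of error thus act on $F_P$ by one linear substitution. Our task is to recognize the original coordinate axes.

### 4.2. The form of a generic machine

Call a form *free* if, after multiplying it and its variables by nonzero constants, it can be written

$$\sum_{\Pi\in\mathcal P}\pm\Big(\prod_{t\in\Pi}\omega_t\Big)x^{\alpha(\Pi)}.\tag{5}$$

Here the numbers $\omega_t$ are algebraically independent over $\mathbb Q$, and $\mathcal P$ is a nonempty family of distinct subsets of their finite index set. The exponent vectors $\alpha(\Pi)$ need not be distinct.

Expanding a determinant by cycles (Harary, 1962) gives

$$\Phi(x)=\sum_{\text{packings }\Pi}\pm\Big(\prod_{t\in\Pi}\theta(t)\Big)x_0^{\,n-|\Pi|}\prod_ax_a^{\,n_a(\Pi)},\tag{6}$$

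where $n_a(\Pi)$ counts the $a$-transitions of $\Pi$. Let $H$ be $\Phi$ with all factors $x_0$ removed.

**Lemma 2.** *For a generic machine, $\Phi$ and $H$ are free. If the machine is also synchronizing, then $H$ divides $F_P$.*

*Proof.* Put $h_s=1$ at one state. Choose positive numbers $\lambda$ and $h_s$, for the remaining states, that are algebraically independent over $\mathbb Q(\theta)$. Define

$$W_a=\lambda\operatorname{diag}(h)\,T_a\operatorname{diag}(h)^{-1},$$

and let $\omega_t$ be the nonzero entries of these matrices, one for each transition.

The matrix $\sum_aW_a$ has the simple eigenvalue $\lambda$ with right eigenvector $h$. Thus $\lambda$, $h$, and $\theta$ are algebraic over $\mathbb Q(\omega)$. Their joint transcendence degree is $p+n$, the number of transitions, so the $\omega_t$ are algebraically independent. Since

$$\Phi(x_0,\lambda x_1,\dots,\lambda x_k)=\det\Big(x_0I+\sum_ax_aW_a\Big),$$

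the cycle expansion shows that $\Phi$ and $H$ are free.

We claim that $\Psi=\det(I+\sum_aW_a)$ is irreducible in $\mathbb Q[\omega]$. It has degree at most one in each variable. In a nontrivial factorization, the two factors would involve disjoint sets of transitions, and we may take both constant terms to be one. The monomials of $\Psi$ would then be exactly the products of one monomial from each factor.

In particular, every monomial of either factor would be a packing. Each simple cycle would belong wholly to one factor, and cycles belonging to different factors would share no states. Every transition lies on a simple cycle, so this contradicts strong connectivity.

Multiplying each $\omega_{(s,a)}$ by $x_a$ is an automorphism of $\mathbb Q[\omega,x_1^{\pm1},\dots,x_k^{\pm1}]$. The image of $\Psi$ is $\det(I+\sum_ax_aW_a)$, which is divisible by no $x_a$. It is therefore irreducible in $\mathbb Q[\omega,x]$, and by Gauss's lemma in $\mathbb Q(\omega)[x]$.

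Now let $u$ be a synchronizing word. Every state is reached by a synchronizing word, so $V_P=\mathbb R^S/\mathcal N$, where

$$\mathcal N=\{f:fT_w\mathbf 1=0\text{ for all }w\}=\{f:fT_vT_u=0\text{ for all }v\}.\tag{7}$$

To see the inclusion from left to right, note that $fT_vT_u$ has at most one nonzero coordinate. For the converse, write $fT_w\mathbf 1=\sum_{|v|=j}fT_{wv}\mathbf 1$. Terms in which $v$ contains $u$ vanish. The sum of the others tends to zero as $j\to\infty$, since $u$ eventually occurs almost surely from every state.

By (7), the corresponding invariant subspace for the $W_a$ is defined over $\mathbb Q(\omega)$. Therefore $F_P(1,\lambda x_1,\dots,\lambda x_k)$ divides $\det(I+\sum_ax_aW_a)$ in $\mathbb Q(\omega)[x]$. It is nonconstant, because $F_P(e_0)=1$ and $F_P(g)=0$. By irreducibility the two polynomials coincide. Hence $F_P$ is $H$ times a power of $x_0$. □

### 4.3. Singular points

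For a form $G$ and a nonzero complex vector $z$, let $\operatorname{mult}_zG$ be the order to which $G$ vanishes at $z$. Multiplicities add under products. They are unaffected by rescaling $z$ and are preserved by linear changes of coordinates.

For a nonempty set $J$ of coordinates, let $m_J(G)$ be the least total degree in the variables outside $J$ of a monomial of $G$. We omit the argument $G$ when it is clear. The next lemma bounds how far the multiplicity of a free form can exceed what its monomials dictate.

**Lemma 3.** *Let $G$ be free, and let $z$ have support $J$. Then*

$$m_J\le\operatorname{mult}_zG\le m_J+|J|-1.$$

*If $z=y+\tau e_i$, where $y\ne0$ and $y_i=0$, the upper bound improves to $m_J+|J|-2$ for all but countably many $\tau$.*

*Proof.* The lower bound is immediate. For the upper bound, rescale so that $G$ has the form (5). Choose a monomial of degree $m_J$ in the variables outside $J$ that occurs in $G$. Its coefficient is $q(x_J,\omega)$, where $q$ is an integer polynomial of degree at most one in each weight. Let $\mu$ be the multiplicity of $q(\cdot,\omega)$ at $z_J$. Then $\operatorname{mult}_zG\le m_J+\mu$.

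We claim that every partial derivative of $q$ of total order below $\mu$, in both groups of variables, vanishes at $(z_J,\omega)$. Use induction on the number of derivatives with respect to weights. With none, the claim is the definition of $\mu$.

For the inductive step, let $r$ be a derivative of total order at most $\mu-2$ already covered by the induction. As the weights are algebraically independent, $\partial/\partial\omega_t$ is a derivation of $\mathbb Q(\omega)$. It extends to a derivation $D$ of $\mathbb Q(\omega,z)$. Applying $D$ to $r(z_J,\omega)=0$ gives

$$\frac{\partial r}{\partial\omega_t}(z_J,\omega)+\sum_{j\in J}\frac{\partial r}{\partial x_j}(z_J,\omega)\,Dz_j=0.$$

The sum vanishes by the induction hypothesis, which proves the claim.

Thus the polynomial $q(z_J,\cdot)$ vanishes to order at least $\mu$ at $\omega$. It is nonzero, because the sets $\Pi$ are distinct and no coordinate of $z_J$ vanishes.

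Scale one coordinate of $z$ to one. Then $\mathbb Q(z)$ has transcendence degree at most $|J|-1$. After omitting at most $|J|-1$ weights, the rest are algebraically independent over $\mathbb Q(z)$. Substitute their values into $q(z_J,\cdot)$. The result is a nonzero polynomial in at most $|J|-1$ variables, of degree at most one in each, with a zero of order at least $\mu$. Hence $\mu\le|J|-1$.

For the last statement, scale a coordinate of $y$ to one and take $\tau$ transcendental over $\mathbb Q(\omega,y)$. Adjoining $\tau$ creates no dependence among the weights, so at most $|J|-2$ of them need be omitted. □

For a free form in $\ell+1\ge2$ variables, call $e_i$ a *peak* if

$$m_{\{i\}}-m_{\{i,j\}}\ge\ell+1\qquad\text{for all }j\ne i.$$

**Lemma 4.** *Let $e_i$ be a peak of a free form $G$.*

1. *If $z_i\ne0$ and $z$ is not proportional to $e_i$, then $\operatorname{mult}_zG<\operatorname{mult}_{e_i}G$.*
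2. *If $M$ is invertible and $G(Mx)$ divides a free form $G'(x)$, then $M^{-1}e_i$ is proportional to a coordinate vector.*

*Proof.* Put $m=m_{\{i\}}=\operatorname{mult}_{e_i}G$. Every $J\supsetneq\{i\}$ has $m_J\le m-\ell-1$. Part 1 follows from Lemma 3, since $|J|-1\le\ell$.

For part 2, suppose that $z'=M^{-1}e_i$ has support $J'$ of size $j\ge2$. The space $M\mathbb C^{J'}$ has dimension $j$. It therefore contains a vector $y\ne0$ that vanishes at coordinate $i$ and at $j-2$ other coordinates. The support of $z=y+\tau e_i$ has size at most $\ell-j+3$. For all but countably many $\tau$, Lemma 3 gives

$$\operatorname{mult}_zG\le(m-\ell-1)+(\ell-j+1)=m-j.$$

Write $G'(x)=G(Mx)R(x)$ and $z''=M^{-1}z=M^{-1}y+\tau z'$. For all but finitely many $\tau$, the vector $z''$ has support $J'$ and satisfies $\operatorname{mult}_{z''}R\le\operatorname{mult}_{z'}R$. Indeed, the points where this inequality fails form an algebraic subset of a projective line, and that subset omits $z'$.

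For a suitable $\tau$, we conclude that

$$\operatorname{mult}_{z'}G'\ge\operatorname{mult}_{z''}G'+j\ge m_{J'}(G')+j.$$

This contradicts the upper bound of Lemma 3 for $G'$. □

We also need *tangent cones*. The tangent cone $G_z$ is the lowest-degree nonzero homogeneous part of $y\mapsto G(z+y)$. It depends only on $y$ modulo $z$. Taking tangent cones respects products and linear changes of coordinates. At $z=e_i$, the cone is the coefficient of the highest power of $x_i$ in $G$. Thus the tangent cone of a free form at a coordinate vector is free in the remaining variables.

### 4.4. Proof of Theorem 1

Let $P,P'$ be the laws of the two machines, and use primes for all objects belonging to $\mathcal M'$. We first show that the competitor must itself be generic, after which Lemma 4 aligns the two sets of axes.

**Step 1: The peaks.** Fix distinct $a,b\in\mathcal A$, and take a packing tight for $a$ with at least $k+1$ transitions labeled $b$. By (6), its monomial attains $m_{\{a\}}(H)$ and shows that

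$$m_{\{a,b\}}(H)\le m_{\{a\}}(H)-(k+1).$$

In particular $m_{\{a\}}(H)\ge k+1$, while the empty packing gives $m_{\{a,0\}}(H)=0$. Hence $e_a$ is a peak of $H$.

The cone $H_{e_a}$ consists of the terms of packings with the most $a$-transitions. Among these, tight packings attain $m_{\{0\}}(H_{e_a})$. The same packing therefore gives

$$m_{\{0,b\}}(H_{e_a})\le m_{\{0\}}(H_{e_a})-(k+1).$$

Hence $e_0$ is a peak of $H_{e_a}$.

**Step 2: Relating the explanations.** The map $x\mapsto A(x)$ is injective. Otherwise $A(v)=0$ for some $v\ne0$, and $H(x+tv)$ divides $F_P(x+tv)=F_P(x)$ by Lemma 2. Then $H(x+tv)$ does not depend on $t$. Choosing $a$ with $e_a$ not proportional to $v$ contradicts Lemma 4(1).

Identify both $V_P$ and $V_{P'}$ with $V_Q$. Lemma 1 gives

$$A(Ce_0)^{-1}A(Cy)=A'(C'e_0)^{-1}A'(C'y).$$

It follows that $\ker C'\subseteq\ker C$. Both matrices have rank $k+1$, so $C=MC'$ for an invertible matrix $M$. Then $A(x)$ is a fixed invertible operator times $A'(M^{-1}x)$. Setting $x=e_0$ identifies that operator, and with (2) we obtain

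$$A(x)=A'(M^{-1}e_0)^{-1}A'(M^{-1}x),\qquad M^{-1}g\propto g.\tag{8}$$

Taking determinants shows that $H(Mx)$ divides $F_{P'}(x)$, and hence $\Phi'(x)$.

**Step 3: The competitor is generic.** Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\theta')$ in $\mathbb C$. Since $F_{P'}$ has coefficients in $\mathbb K$, so does a nonzero scalar multiple $G$ of its factor $H(Mx)$. Put $z_i=M^{-1}e_i$.

By Step 1 and Lemma 4(1), each $z_a$ with $a\in\mathcal A$ is an isolated point of the projective algebraic set

$$\{z:\operatorname{mult}_zG\ge m_{\{a\}}(H)\}.$$

This set is defined over the algebraically closed field $\mathbb K$, so its isolated points are too. Thus $z_a$ is proportional to a vector over $\mathbb K$.

Apply the same argument to the tangent cone of $G$ at this point. It shows that the class of $z_0$ modulo $z_a$ is a projective point over $\mathbb K$. The line through $z_0$ and $z_a$ is therefore defined over $\mathbb K$. The lines for $a=1$ and $a=2$ meet only at $z_0$, so $z_0$ is also proportional to a vector over $\mathbb K$.

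Write $z_i=c_i\bar z_i$ with $\bar z_i$ over $\mathbb K$. By (8), $c_0\bar z_0-\sum_ac_a\bar z_a$ is proportional to $g$. As the $\bar z_i$ form a basis, all ratios $c_i/c_0$ lie in $\mathbb K$. Hence $M^{-1}$ is a scalar multiple of a matrix over $\mathbb K$.

Choose a basis in which the $A'_a$ and the mass are defined over $\mathbb Q(\theta')$. By (8), the $A_a$ are defined over $\mathbb K$ in this basis. So is $P$, the unique fixed vector of $\sum_aA_a$ with mass one. All word probabilities $P(w)$ therefore lie in $\mathbb K$. If $u$ synchronizes to the state $s$, then

$$\theta(s,a)=P(ua)/P(u)\in\mathbb K.$$

Consequently

$$p=\operatorname{trdeg}\mathbb Q(\theta)\le\operatorname{trdeg}\mathbb Q(\theta')\le p'\le p.$$

Thus $\mathcal M'$ is generic, and $\Phi'$ is free by Lemma 2.

**Step 4: The axes agree.** By Lemma 4(2), each $z_a$ with $a\in\mathcal A$ is proportional to a coordinate vector. That vector is not $e_0$, since $H(e_a)=0$ whereas $\Phi'(e_0)=1$. After renaming the competitor's input symbols, we have $z_a\propto e_a$ for every $a$.

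The matrix $M$ now induces an invertible map $M_a$ on $\mathbb C^{k+1}/\mathbb Ce_a$. Taking tangent cones at $e_a$ shows that $H_{e_a}\circ M_a$ divides the free form $\Phi'_{e_a}$. By Step 1 and Lemma 4(2), $z_0$ is proportional to a coordinate vector modulo $e_a$. Its zeroth coordinate is nonzero because $M$ is invertible. Hence $z_0\in\operatorname{span}(e_0,e_a)$.

Using $a=1$ and $a=2$ gives $z_0\propto e_0$, so $M$ is diagonal. Since $M^{-1}g\propto g$, it is scalar. Since $C_{00}=C'_{00}=1$, it is the identity. Thus $C=C'$, and (8) gives $A_a=A'_a$ and $P=P'$. A process has only one machine, which completes the proof. □

### 4.5. Recovery from a single sequence

Suppose that we observe $N$ output symbols and have an upper bound $\bar n$ on the number of source states. A *candidate* $\xi$ is a machine with at most $\bar n$ states together with a nonsingular channel. Let $\psi(\xi)$ be its output distribution on words of length $2\bar n$, and let $\widehat\psi_N$ be the empirical distribution of these words. Two HMMs with at most $\bar n$ states, and arbitrary initial distributions, have the same law if they agree on words of this length (Paz, 1971).

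Define the *margin* of a candidate as the smallest of the following: its transition probabilities, $1-\iota$, $\det KK^{\mathsf T}$, and the Euclidean distances between the length-$2\bar n$ word distributions of its distinct states. Every candidate has positive margin. The estimator proceeds as follows:

1. Retain candidates with margin at least $1/\log N$ and $\|\psi(\xi)-\widehat\psi_N\|\le(\log N)/\sqrt N$.
2. Among those whose machine has the fewest free parameters, return one with the best fit. If none was retained, return an arbitrary candidate.

**Theorem 2.** *Let the source and channel satisfy the hypotheses of Theorem 1, with $n\le\bar n$. Almost surely, and up to renaming states and input symbols, the estimated topology is correct for all large $N$, and the estimated source and channel probabilities converge to their true values. For almost every pair of source and channel parameters, the error is $O(N^{-1/2})$ in probability.*

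*Proof.* Let $\xi^*$ be the true candidate. Word frequencies are averages along a finite Markov chain with one recurrent class. By the law of the iterated logarithm, $\xi^*$ is almost surely retained for all large $N$. The estimate $\widehat\xi_N$ then has at most $p$ free parameters and satisfies

$$\|\psi(\widehat\xi_N)-\psi(\xi^*)\|\le2(\log N)/\sqrt N.\tag{9}$$

Regard the candidate space as a disjoint union over finitely many topologies. Let $U$ be a union of small open balls around the renamings of $\xi^*$. Let $\gamma(\eta)$ be the infimum of $\|\psi(\xi)-\psi(\xi^*)\|$ over candidates outside $U$ with at most $p$ free parameters and margin at least $\eta$, truncated at one.

These candidates form a compact set, so $\gamma(\eta)>0$ by Theorem 1. Since $\psi$ is rational, $\gamma$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applying this to $1/\gamma(1/t)$ gives

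$$\gamma(1/\log N)\ge(\log N)^{-c}$$

for some $c$ and all large $N$. By (9), the estimate eventually lies in $U$. Shrinking $U$ proves the first assertion.

On the true topology, the Jacobian of $\psi$ attains its maximal rank outside a proper algebraic set. If that rank were below the number of source and channel parameters, the constant rank theorem would give a curve of explanations through a point with generic $\theta$. Theorem 1 excludes this. Thus $\psi$ has a locally Lipschitz inverse on its image near almost every $\xi^*$.

Once the topology is correct, the choice of best fit gives $\|\psi(\widehat\xi_N)-\psi(\xi^*)\|\le2\|\widehat\psi_N-\psi(\xi^*)\|$. The right side is $O(N^{-1/2})$ in probability, which proves the rate. □

## 5. A worked example

Consider a binary source whose runs all have even length at least four. Its states are $(a,i)$, with $a\in\{1,2\}$ and $1\le i\le4$. For $i<4$, state $(a,i)$ emits $a$ and moves to $(a,i+1)$. With probability $\alpha_a$, state $(a,4)$ emits $a$ and returns to $(a,3)$. Otherwise it emits the other symbol $b$ and moves to $(b,1)$.

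This source is not Markov of any finite order. Any positive rate of random substitutions creates words that it forbids, so the guarantee for RCS does not apply.

The word $12$ synchronizes. There are three simple cycles: two of length two, and one through all eight states. The long cycle is the only tight packing for either symbol, and it contains four transitions of each. The topology is therefore interlocked. For generic $\alpha_1,\alpha_2$, equation (6) and Lemma 2 give

$$F_P(x)=x_0^4(x_0^2-\alpha_1x_1^2)(x_0^2-\alpha_2x_2^2)-(1-\alpha_1)(1-\alpha_2)x_1^4x_2^4 .$$

This defines a plane curve of degree eight. It has multiplicity four at $e_1$ and $e_2$, and at most two elsewhere by Lemma 3. The tangent lines at these two points are $x_2=0$ and $x_1=0$, which meet at $e_0$.

Any nonsingular channel with binary output can now be read from the output law:

1. Choose words $u_i,v_j$ for which the $8\times8$ matrix $(Q(u_iv_j))$ is invertible. Up to a constant,
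$$F_Q(y)=\det\big(y_0Q(u_iv_j)+y_1Q(u_i1v_j)+y_2Q(u_i2v_j)\big)_{i,j}.$$
2. Find the two points $z_1,z_2$ of multiplicity four, and the intersection $z_0$ of their tangent lines.
3. Scale these vectors so that $z_0-z_1-z_2=g$. Then $C$ is the multiple of $[z_0\ z_1\ z_2]^{-1}$ with $C_{00}=1$, up to exchanging the input symbols.

This recovers all six channel parameters. Inverting (4) then gives the source.

## 6. Related approaches

The closest earlier result is Theorem 2 of Henter and Kleijn (2013). It allows more general disturbances than ours, provided that they are small and preserve the allowed short words. Collet et al. (2008) and Garcia and Moreira (2013) similarly recover context trees under sufficiently weak contamination. Angluin and Csűrös (1997) learn variable-length Markov chains through a substitution channel that is known or well estimated. Duarte et al. (2017) estimate a contamination parameter together with the chain under two specific noise models. The last four works do not treat insertions or deletions.

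Wieczyński (2026) proves that small errors in block probabilities leave the causal-state graph recoverable, and derives consistency of minimum-distance estimation on prescribed classes of machines. Our estimator uses the same standard principle of fitting block probabilities. The additional ingredient is Theorem 1, since the blocks we observe may be far from those of the source.

Without structural assumptions, source and channel cannot be separated (Gemelos et al., 2005). Positive results are known for generic state-emitting HMMs (Petrie, 1969; Allman et al., 2009) and for Markov signals under unknown additive noise (Gassiat et al., 2019). The former cover generic first-order chains under substitutions alone, which our criterion does not. They do not apply to (3) in general, where emissions are attached to transitions and the matrices belong to a special family.

Several of our tools have precedents. In trace reconstruction, deletions and insertions act on a one-variable generating function by Möbius transformations (Nazarov and Peres, 2017; De et al., 2017). Lemma 1 is an operator version of that observation. Those works reconstruct one string from many traces through a known channel. The use of transcendence degree to transfer genericity from one solution to another is familiar from rigidity theory; see, e.g., Connelly (2005).

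## 7. Conclusions

For a generic source with a synchronizing, interlocked topology, insertions, deletions, and substitutions do not destroy the information needed to recover its causal states. Through every nonsingular memoryless channel, the most economical explanation of the output is the true one, and it can be estimated consistently from one sequence. This covers almost every Markov chain of order at least three and almost every large automaton.

The criterion is sufficient, and we do not claim that it is necessary. It does not cover second-order chains or machines in which a symbol permutes the states. We have not excluded explanations with more parameters than the source. Finally, Theorem 2 is asymptotic and uses an exhaustive search. Turning the geometric reconstruction of Section 5 into an efficient, numerically stable algorithm for general machines remains open.
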